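# On eigenvalue ratio tests in degenerate semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask when eigenvalue computations can find exactly the range of a cost parameter over which a solution of a strictly feasible semidefinite program stays optimal. For a nondegenerate solution one symmetric eigenvalue problem is enough. We allow finitely many such problems, of any size, together with arithmetic and comparisons. We prove that they suffice for all costs and perturbations if and only if the cone of optimal costs agrees with a hyperbolicity cone near each of its regular boundary points. Otherwise we determine the least size of the nonsymmetric eigenvalue problems that must be added. For a solution of corank $s$ with one degree of degeneracy, given by a matrix of rank $\rho\ge3$, this size is $(\rho-1)(2s-\rho)$. We also find the worst case for every number of degrees of degeneracy. Its maximum is $2^{\Theta(s^2)}$.

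*Keywords:* Semidefinite programming; Sensitivity analysis; Degeneracy; Hyperbolic polynomial; Galois group

## 1. Introduction

In this paper we determine how far the eigenvalue ratio test of semidefinite programming (SDP) extends to degenerate problems. The task, which we call *ranging*, is to find the values of $\gamma$ for which a given solution is optimal for the cost $C+\gamma\overline C$. All our results concern exact computation.

Goldfarb and Scheinberg [10] showed that ranging at a nondegenerate solution reduces to an extreme eigenvalue of a symmetric definite pencil. This is the counterpart of the minimum ratio test of linear programming. At a degenerate solution their reduction leaves an auxiliary SDP, and later work on parametric SDP [12,14] also finds invariancy intervals from auxiliary SDPs. In linear programming finitely many ratio tests, one for each optimal basis, still determine the range. It is natural to ask whether finitely many eigenvalue tests, possibly on larger matrices, can do the same in SDP.

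Two obstructions are known, but neither answers this question. The line test of Helton and Vinnikov [13] can exclude a single symmetric matrix that depends linearly on the data. It does not cover nonlinear dependence or a succession of eigenvalue problems. Nie, Ranestad and Sturmfels [16] computed the algebraic degree of SDP, and Sinn and Sturmfels [18] applied it to boundaries of spectrahedral shadows. Fawzi and Safey El Din [6] showed that it can be exponential in the square of the matrix size. Degrees and Galois groups can rule out radicals and root extractions of bounded degree, as in Bajaj [4] and Bannister et al. [5], whose model of computation we extend. By themselves they cannot rule out eigenvalue tests, since the nondegenerate test already has the full symmetric Galois group.

We combine the two viewpoints. Symmetric eigenvalue problems generate real Galois extensions, a classical fact in the theory of the principal axis theorem over fields [15]. As a consequence, they are of no help with a polynomial that has full Galois group, a real root and a nonreal root. We show that such polynomials arise in ranging exactly where the cone of optimal costs fails to be locally hyperbolic. This gives matching upper and lower bounds for every strictly feasible SDP. The bounds measure the size of the nonsymmetric eigenvalue problems required, and do not count arithmetic operations.

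We then evaluate these bounds. With one degree of degeneracy, either two of the tests in [10] suffice, or no finite number of symmetric eigenvalue problems does. When degeneracy comes from a sparsity pattern, they suffice exactly for chordal patterns. The same method shows that the eigenvalue problems of size $2n$ used for the trust region subproblem [1,7] are of optimal size for $n\ge3$.

Section 2 states the problem and the model of computation. Section 3 proves the general criterion, and Section 4 applies it to degenerate SDPs. Section 5 closes with some remarks.

## 2. Ranging problem

Let $S^n$ be the space of real symmetric $n\times n$ matrices, let $S^n_+$ be the positive semidefinite cone, and put $t_n=n(n+1)/2$. Consider

$$\text{(P)}\qquad \min\{C\bullet X \mid A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}.$$

We assume that (P) is strictly feasible. Let $X^*$ be an optimal solution of corank $s\ge1$, and let the columns of $Q$ be an orthonormal basis of its kernel. Define

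$$\mathcal B=\{B\in S^s\mid QBQ^{\rm T}\in\operatorname{span}(A_1,\dots,A_m)\},\qquad K(\mathcal B)=S^s_++\mathcal B .$$

We call $k=\dim\mathcal B$ the number of *degrees of degeneracy*. Primal nondegeneracy [2] means $k=0$.

We recall the reduction in [10, Section 4]. By duality, $C=\sum y_iA_i+QWQ^{\rm T}$ with $W\succeq0$. The range is $\{0\}$ unless $\overline C=\sum\alpha_iA_i+Q\Omega Q^{\rm T}$ for some $\Omega\in S^s$. If $\overline C$ has this form, then with $K=K(\mathcal B)$ the upper endpoint is

$$\tau(W,\Omega)=\sup\{\gamma\mid W+\gamma\Omega\in K\},\tag{1}$$

and the lower endpoint is $-\tau(W,-\Omega)$. If $k=0$, $W\succ0$ and $\Omega\not\succeq0$, then $\tau=-1/\lambda_{\min}(W^{-1}\Omega)$.

For $B\in\mathcal B$ the function $QBQ^{\rm T}\bullet X$ vanishes on the feasible set. Strict feasibility therefore implies that $\mathcal B$ contains no nonzero semidefinite matrix. We call such subspaces *admissible*. Equivalently, $\mathcal B^\perp$ contains some $X^\circ\succ0$. The cone $K(\mathcal B)$ is then closed, its interior is $\{W+B\mid W\succ0,\ B\in\mathcal B\}$, and its dual cone is $S^s_+\cap\mathcal B^\perp$.

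Every admissible subspace occurs. Given a basis $B_1,\dots,B_k$, take $n=s+1$ and

$$\min\{((W+\gamma\Omega)\oplus0)\bullet X\mid \operatorname{tr}X=1,\ (B_i\oplus0)\bullet X=0,\ i=1,\dots,k,\ X\succeq0\},\tag{2}$$

with $X^*=e_ne_n^{\rm T}$. This problem and its dual are strictly feasible. If $W\succ0$, then at $\gamma=0$ the primal solution is unique and strict complementarity holds.

**Example 1.** In (2) let $s=3$, $k=1$ and

$$B_1=\begin{bmatrix}0&0&-1\\0&2&0\\-1&0&0\end{bmatrix},\qquad 
W+\gamma\Omega=\begin{bmatrix}12-6\gamma&-4&-1\\-4&2&0\\-1&0&1\end{bmatrix}.$$

The matrices $W+\gamma\Omega+yB_1$ are the Gram matrices of $z^4-8z+12-6\gamma$ in the basis $1,z,z^2$. One of them is positive semidefinite exactly when this polynomial is nonnegative. Hence $\tau=2-\sqrt[3]2$, and ranging in this problem amounts to doubling the cube. By Lemma 3.3 below, no sequence of symmetric eigenvalue problems produces this number from the rationals.

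**Definition 2.1.** A *procedure of order $d$* starts from the entries of its input and a fixed countable set of real constants. On each input it performs finitely many steps of the following kinds, applied to numbers already available:

- (A) an arithmetic operation, or a branch on the sign of a number;
- (S) finding all eigenvalues of $N^{-1}M$, where $M,N$ are symmetric, of any size, and $N\succ0$;
- (R) finding the real and imaginary parts of all roots of a nonzero real polynomial of degree at most $d$.

The procedure may depend on $\mathcal B$. Step (R) is equivalent to a general eigenvalue problem of size at most $d$, so order $0$ means that only (A) and (S) are used.

Step (S) finds the roots of any real-rooted polynomial. Indeed, let $\sigma_j$ be the power sums of the roots of the squarefree part of a polynomial, and let that part have degree $q$. By Hermite's criterion, $N=(\sigma_{i+j})_{0\le i,j<q}$ is positive definite exactly when all roots are real. They are then the eigenvalues of $N^{-1}(\sigma_{i+j+1})$. Thus order $0$ includes square roots, symmetric eigendecompositions, and Cholesky and singular value decompositions. It can also simulate order $2$.

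## 3. Hyperbolic boundaries

In this section $K\ne\mathbb R^N$ is any closed convex semialgebraic cone with nonempty interior, and $\tau$ is defined by (1) for $W\in K$.

Let $\Phi$ be a nonzero real polynomial of least degree vanishing on $\partial K$. We call its irreducible real factors the *factors* of $K$. A point $p\in\partial K$ is *regular* if $\nabla\Phi(p)\ne0$. Since $\Phi$ is squarefree and $\partial K$ is a topological manifold of dimension $N-1$, regular points are dense in $\partial K$. By minimality, every factor vanishes at some regular point.

At a regular point $p$ exactly one factor $f$ vanishes. Its zero set cuts a small neighborhood into two connected parts that avoid $\partial K$. One part lies inside $K$ and the other outside. Hence, for every small open ball $O$ about $p$,

$$\partial K\cap O=\{f=0\}\cap O.\tag{3}$$

Because it has a smooth real zero, $f$ is irreducible over $\mathbb C$, and the set (3) is Zariski dense in its complex zero set. It follows that $f$ is homogeneous and invariant under translation by any subspace contained in $K$.

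A form $f$ is *hyperbolic* with respect to $e$ if $f(e)\ne0$ and $f(v+\lambda e)$ has only real roots $\lambda$ for every real $v$. Then $f(e+\gamma v)$ is also real-rooted. By Gårding's theorem [8], $f$ is hyperbolic with respect to every point in the component of $\{f\ne0\}$ containing $e$. The closure of this component is the hyperbolicity cone.

**Definition 3.1.** A factor $f$ is a *hyperbolic factor* if, for every regular point $p$ with $f(p)=0$, it is hyperbolic with respect to all points of $\operatorname{int}K$ sufficiently near $p$. We write $\nu(K)$ for the largest degree of a factor that is not hyperbolic, with $\nu(K)=0$ if there is none.

Thus $\nu(K)=0$ says that $K$ agrees with a hyperbolicity cone near each regular boundary point.

**Lemma 3.2.** *If $f$ is not a hyperbolic factor, there is a nonempty open set of pairs $(W,\Omega)$, with $W\in\operatorname{int}K$, for which $f(W+\gamma\Omega)$ has both the real root $\tau(W,\Omega)$ and a nonreal root. In particular, $\deg f\ge3$.*

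**Proof.** Choose $p$ and $O$ as in (3), $e\in O\cap\operatorname{int}K$, and $v$ such that $f(v+\lambda e)$ has a nonreal root. Let $T$ be the tangent hyperplane at $p$. It supports $K$, so we can write $v=w+c(e-p)$ with $w\in T$. Since $f$ is irreducible and nonlinear, we may perturb $v$ to get $f(w)\ne0$.

The vectors $p,e,w$ span a three-dimensional space $L$. The restriction $f|_L$ is not hyperbolic with respect to $e$. By Gårding's theorem, it is not hyperbolic with respect to any point of the segment $(p,e]$.

The polynomial $f(p+\beta w)$ is nonzero. By (3) and convexity, the supporting line $p+\mathbb Rw$ therefore meets $K$ only at $p$. So the closed convex caps

$$K\cap\{p+\alpha(e-p)+\beta w\mid \alpha\le\eta,\ \beta\in\mathbb R\}$$

shrink to $\{p\}$ as $\eta\downarrow0$. Fix $\eta\in(0,1)$ for which the cap lies in $O$, and put $W=p+\frac\eta2(e-p)$.

There is $\Omega\in L$ such that $f(\Omega+\lambda W)$ has a nonreal root. After subtracting a multiple of $W$ and possibly changing sign, we may assume $\Omega=\alpha(e-p)+\beta w$ with $\alpha\le0$. The ray $W+\gamma\Omega$, $\gamma\ge0$, then leaves $K$ at a point of the cap, and hence inside $O$. By homogeneity, $f(W+\gamma\Omega)$ has a nonreal root. Both properties persist under small changes of $(W,\Omega)$. □

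The next lemma is a counterpart of the classical *casus irreducibilis*. We write $\mathfrak S_\nu$ and $\mathfrak A_\nu$ for the symmetric and alternating groups.

**Lemma 3.3.** *Let $\mathbb F\subset\mathbb R$ be a field. Suppose that $g\in\mathbb F[\gamma]$ has degree $\nu$, Galois group $\mathfrak S_\nu$, a real root and a nonreal root. No root of $g$ can be obtained from elements of $\mathbb F$ by a procedure of order $d$ if*

*(i) $d\le2$, or*

*(ii) $\nu\ge5$ and $d<\nu$.*

*In case (ii) this remains true when real radicals of any index are allowed.*

**Proof.** We follow the field generated by the available numbers. Passing to a finite Galois extension of the ground field replaces the Galois group of $g$ by a normal subgroup. A step (S) produces a Galois extension contained in $\mathbb R$.

Suppose that $\nu\in\{3,4\}$. We need only consider steps (A) and (S). Complex conjugation acts on the roots as a transposition, and it belongs to the Galois group over every real field. The only normal subgroup of $\mathfrak S_\nu$ containing a transposition is $\mathfrak S_\nu$, so the group never changes.

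Suppose that $\nu\ge5$. We show by induction that the group always contains $\mathfrak A_\nu$. Every nontrivial normal subgroup of $\mathfrak A_\nu$ or $\mathfrak S_\nu$ contains $\mathfrak A_\nu$. It is therefore enough to place the outputs of each step in a Galois extension of the current field over which $g$ does not split.

- For (S), the extension is real, whereas $g$ has a nonreal root.
- For (R) applied to $h$, take the splitting field of $(\gamma^2+1)h(\gamma)$. Its degree is at most $2(\nu-1)!<\nu!/2$.
- A radical lies in a solvable Galois extension, whereas $\mathfrak A_\nu$ is not solvable.

In all cases $g$ remains irreducible over the final field. □

We use one more classical fact. If $f$ is a form of degree $\nu$ that is irreducible over $\mathbb C$, and the entries of $u,v$ are indeterminates, then $f(u+\gamma v)$ has Galois group $\mathfrak S_\nu$ over $\mathbb C(u,v)$. For plane curves this is the uniform position theorem [3, Chapter III, §1]. The general case follows by restriction to a general plane, whose section is irreducible by Bertini's theorem.

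**Theorem 3.4.** *The least order of a procedure that computes $\tau(W,\Omega)$ for all $W\in K$ and all $\Omega$ is $\nu(K)$, except that it is $3$ when $\nu(K)=4$. If $\nu(K)=0$, one step (S) suffices.*

*If $\nu(K)>0$, there is a nonempty open set of inputs on which every procedure of smaller order fails almost everywhere. For $K=K(\mathcal B)$, these inputs can be taken to have $W\succ0$. If $\nu(K)\ge5$, allowing real radicals does not change the conclusion.*

**Proof.** For the lower bound, let $f$ be a nonhyperbolic factor of degree $\nu=\nu(K)$, and take the open set from Lemma 3.2. If $K=K(\mathcal B)$, both $f$ and $\tau$ are unchanged when an element of $\mathcal B$ is added to $W$. We can thus translate and shrink the set so that $W\succ0$.

Let $\mathbb F_0$ be the countable field generated by the constants of the procedure and the coefficients of $f$. Almost every input has coordinates that are algebraically independent over $\mathbb F_0$. For such an input, $f(W+\gamma\Omega)$ has group $\mathfrak S_\nu$ over $\mathbb F_0(W,\Omega)$, and Lemma 3.3 applies.

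For the upper bound, note that membership in the semialgebraic set $K$ can be decided by steps (A). If $\Omega\in K$, then $\tau=\infty$. Otherwise $\tau$ is finite. Fix $E\in\operatorname{int}K$ with $\Phi(E)\ne0$. For each factor $f$, expand

$$f(W+\varepsilon E+\gamma\Omega)=\varepsilon^jg_f(\gamma)+O(\varepsilon^{j+1}),\qquad g_f\not\equiv0.\tag{4}$$

Such a term exists because $f(E)\ne0$, and steps (A) find it.

As $\varepsilon\downarrow0$, the numbers $\tau_\varepsilon=\tau(W+\varepsilon E,\Omega)$ decrease to $\tau$. Along some sequence $\varepsilon\downarrow0$, each point $p_\varepsilon=W+\varepsilon E+\tau_\varepsilon\Omega$ is a limit of regular points on one fixed factor $f$. By (4), $g_f(\tau)=0$.

If this factor is hyperbolic, then $p_\varepsilon$ is a limit of hyperbolicity directions. So $f(p_\varepsilon+\gamma\Omega)$ is real-rooted or zero, and by (4) the nonzero polynomial $g_f$ is real-rooted. If the factor is not hyperbolic, then $\deg g_f\le\nu(K)$.

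The procedure applies (S) to the product of those $g_f$ that are real-rooted, and applies (R) to those that belong to nonhyperbolic factors. It returns the largest real root $\gamma$ found that satisfies $W+\gamma\Omega\in K$. Finally, a quartic can be solved from its resolvent cubic by square roots, which accounts for the exception. □

## 4. Degenerate problems

We now evaluate $\nu(K)$ for $K=K(\mathcal B)$, where $\mathcal B\subset S^s$ is admissible and has dimension $k$.

At a regular point $p$ the inner normal $X$ spans an extreme ray of $S^s_+\cap\mathcal B^\perp$. If $X$ has rank $r$, the symmetric matrices supported on its range form a space of dimension $t_r$, and this space meets $\mathcal B^\perp$ in a line. This gives Pataki's bound [17], which we record together with complementarity:

$$t_r\le k+1,\qquad p=Z+B,\quad Z\succeq0,\quad ZX=0,\quad B\in\mathcal B.\tag{5}$$

We need the biduality theorem [9, Chapter 1]. Let $Y$ be the cone over an irreducible complex projective variety. Its *conormal variety* is the closure of the set of pairs $(X,Z)$ such that $X$ is a smooth point of $Y$ and $Z$ annihilates the tangent space $T_XY$. The conormal variety is irreducible, and its second projection is the dual variety $Y^*$. The theorem states that exchanging the two coordinates gives the conormal variety of $Y^*$.

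Our first result says that, where the normals have rank one, the only possible eigenvalue test is the test of [10] restricted to a subspace.

**Theorem 4.1.** *Let $f$ be a hyperbolic factor of $K$ whose gradient has rank one on an open piece (3) of the boundary. Then $f(Z)$ is a multiple of $\det(U^{\rm T}ZU)$, where $U$ is a real matrix with $U^{\rm T}BU=0$ for all $B\in\mathcal B$. In particular, $\deg f\le s$.*

**Proof.** By Zariski density, $\nabla f$ has rank at most one on the complex hypersurface $\{f=0\}$. Its dual variety is thus $Y=\{xx^{\rm T}\mid x\in V\}$, where $V\subset\mathbb C^s$ is an irreducible cone. This cone is stable under conjugation and contains a nonzero real point. Since $f$ is invariant under $\mathcal B$, we have $x^{\rm T}Bx=0$ on $V$ for all $B\in\mathcal B$. For the same reason $f$ is hyperbolic with respect to some $E\succ0$.

If $V$ is a linear space, let the columns of $U$ be a real basis of it. Biduality then gives the assertion. Suppose that $V$ is not linear.

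We claim that some smooth point $z\in V$ satisfies $z^{\rm T}Ez=1$ and $\bar z\notin T_zV$. Let $\xi(u)$ be a holomorphic chart of $V$ on which $x^{\rm T}Ex\ne0$. Suppose that $\overline{\xi(u)}\in T_{\xi(u)}V$ for all $u$. The holomorphic function

$$(u,u')\mapsto\overline{\xi(\overline{u'})}\wedge\partial_1\xi(u)\wedge\dots\wedge\partial_{\dim V}\xi(u)$$

then vanishes for $u'=\bar u$, and hence identically. So $V$ lies in one of its tangent spaces and is linear, contrary to our assumption. After scaling $z$, the claim follows.

Near $z$, the set $\Sigma=V\cap\{x^{\rm T}Ex=1\}$ is a complex manifold. Its tangent space meets $\operatorname{span}(z,\bar z)$ only in $0$, and this span is defined by real equations. Hence there are real linear forms $\ell_i$ that vanish at $z$ and serve as local coordinates $u_i$ on $\Sigma$.

As $zz^{\rm T}$ is not real, some $\Omega\in S^s$ has $z^{\rm T}\Omega z\notin\mathbb R$. Let $Z_\varepsilon$ be the real matrix of the quadratic form $\varepsilon^{-1}\sum\ell_i(x)^2+x^{\rm T}\Omega x$. On $\Sigma$ this form is $\varepsilon^{-1}\sum u_i^2+\omega(u)$, with $\omega$ holomorphic. By the implicit function theorem, the equation $2u+\varepsilon\nabla\omega(u)=0$ has a solution $u=O(\varepsilon)$. The corresponding critical value $\lambda$ tends to $z^{\rm T}\Omega z$, so it is nonreal for small $\varepsilon$.

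At this critical point $x$ we have $w^{\rm T}(Z_\varepsilon-\lambda E)x=0$ for $w\in T_x\Sigma$ and for $w=x$. Thus $Z_\varepsilon-\lambda E$ annihilates $T_{xx^{\rm T}}Y$. By biduality $f(Z_\varepsilon-\lambda E)=0$, which contradicts hyperbolicity. □

We can now settle the case $k=1$. Here $\mathcal B$ is spanned by an indefinite matrix $B$, of rank $\rho\ge2$.

**Theorem 4.2.** *Let $\mathcal B=\mathbb RB$ be admissible.*

*(i) If $\rho=2$, then $\nu(K)=0$. For $W\succ0$, $\tau$ is the smaller of the results of two eigenvalue ratio tests of size $s-1$.*

*(ii) If $\rho\ge3$, the least order of a ranging procedure is exactly $(\rho-1)(2s-\rho)$.*

**Proof.** By Pataki's bound, all extreme rays of the dual cone have rank one. If $\rho=2$, the equation $x^{\rm T}Bx=0$ defines two real hyperplanes. Then $K$ consists of the matrices that are positive semidefinite on both, which proves (i).

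Let $\rho\ge3$. Write $\det(Z+yB)=\sum_{j\le\rho}a_j(Z)y^j$, and let $\Delta(Z)$ be its discriminant in $y$. The coefficient $a_\rho$ has degree $s-\rho$, and the roots are homogeneous of degree one in $Z$. Hence $\Delta$ is homogeneous of degree

$$(2\rho-2)(s-\rho)+\rho(\rho-1)=(\rho-1)(2s-\rho).$$

We show that $\Delta$ is irreducible. After a congruence, $B=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]\oplus B'\oplus0$, with $B'$ diagonal and nonsingular. Take $Z=\operatorname{diag}(\theta,1)\oplus Z'\oplus I$, where $h(y)=\det(Z'+yB')$ has distinct nonzero roots. Then $\det(Z+yB)=(\theta-y^2)h(y)$, so $\Delta$ has a simple zero at $\theta=0$. Thus $\Delta$ is nonzero and is not a proper power. It remains to show that its zero set is irreducible.

Let $H$ be the set of complex symmetric $Z$ such that

$$(Z+yB)x=0,\qquad x^{\rm T}Bx=0$$

for some $y$ and some $x\ne0$. The projective quadric $x^{\rm T}Bx=0$ is irreducible because $\rho\ge3$. The set $H$ is the image of a vector bundle over this quadric, so its closure is irreducible.

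The derivative of $\det(Z+yB)$ is $\operatorname{adj}(Z+yB)\bullet B$. Also, a complex kernel of dimension at least two always meets the quadric. It follows that $Z\in H$ exactly when the determinant and its derivative have a common zero. Therefore

$$\{\Delta=0\}=H\cup\{a_\rho=a_{\rho-1}=0\}.$$

The second set is empty if $\rho=s$. Otherwise $a_\rho$ is a multiple of the irreducible polynomial $\det(Z|_{\ker B})$, and it does not divide $a_{\rho-1}$. To see this, make $B$ diagonal with its nonzero entries first, and take

$$Z=e_\rho e_{\rho+1}^{\rm T}+e_{\rho+1}e_\rho^{\rm T}+\sum_{i>\rho+1}e_ie_i^{\rm T}.$$

The determinant is then a nonzero multiple of $y^{\rho-1}$. So the second set has codimension at least two, and the hypersurface $\{\Delta=0\}$ is the closure of $H$.

By (5), all regular boundary points lie in $H$. Hence $\Delta$ is the only factor of $K$. Its degree is at least $2s\ge6$, so it is not hyperbolic by Theorem 4.1. Theorem 3.4 completes the proof. □

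We turn to general $k$. We have $\nu(K)=0$ if $k=0$, and also if $k\ge t_s-2$, when $K$ is polyhedral. For $1\le k\le t_s-3$, call $r$ *eligible* if

$$t_r\le k+1<t_s-t_{s-r}.\tag{6}$$

The largest $r$ with $t_r\le k+1$ is always eligible.

Let $Y_r$ be the set of complex symmetric matrices of rank at most $r$ that are orthogonal to $\mathcal B$. For a matrix $X$ of rank $r$, put $\mathcal N(X)=\{Z\mid ZX=0\}$. This is the normal space at $X$ to the manifold of matrices of rank $r$, and it has dimension $t_{s-r}$. The following facts hold for generic $\mathcal B$, that is, outside a proper algebraic subset of the Grassmannian.

- By Bertini's theorems, $\mathcal B^\perp$ is transversal to each manifold of nonzero rank. The projective dimension of $Y_r$ is $t_s-t_{s-r}-k-1$, with a negative value meaning $Y_r=\{0\}$. If this dimension is positive, $Y_r$ is irreducible.
- For eligible $r$, the dual variety $Y_r^*$ is an irreducible hypersurface. Its degree is the algebraic degree of SDP, $\delta(k+1,s,s-r)$; see [16, Theorem 13] and the duality relation in that paper. In particular, $\delta(k+1,s,s-1)=2^k\binom s{k+1}$.

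By (5), a regular boundary point whose normal has rank $r$ lies in $Y_r^*$ when $\mathcal B$ is generic.

**Theorem 4.3.** *Let $1\le k\le t_s-3$. The maximum of $\nu(K(\mathcal B))$ over admissible $k$-dimensional subspaces of $S^s$ is*

$$D(s,k)=\max\{\delta(k+1,s,s-r)\mid r\text{ eligible}\}.$$

*It is attained on a nonempty open set of subspaces.*

**Proof.** *Upper bound.* Take generic admissible subspaces $\mathcal B_j\to\mathcal B$, with cones $K_j$. Every interior point of $K$ eventually belongs to $K_j$. Every exterior point is strictly separated from $K$ by a positive definite matrix in $\mathcal B^\perp$. Projecting that matrix onto $\mathcal B_j^\perp$ shows that the point is eventually outside $K_j$. Hence every point of $\partial K$ is a limit of points of $\partial K_j$.

By the facts above, $\partial K_j$ lies in the zero set of a product of boundedly many complex forms. Each of them is linear, when $Y_r$ has projective dimension zero, or has degree at most $D(s,k)$. Normalize these forms and pass to a convergent subsequence. The product of the limits is nonzero and vanishes on $\partial K$, so every factor of $K$ divides one of the limits.

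*Construction.* Fix an eligible $r$, and put $X_1=I_r\oplus0$ and $Z_1=0\oplus I_{s-r}$. If $r\ge2$, also put

$$X_2=\sum_{i\le r-2}e_ie_i^{\rm T}+e_re_{r+1}^{\rm T}+e_{r+1}e_r^{\rm T}.$$

This matrix is indefinite, has rank $r$, and satisfies $X_2\bullet Z_1=0$ and $Z_1\notin\mathcal N(X_2)$. If $r=1$, omit $X_2$ and the conditions involving it. A general $k$-dimensional subspace $\mathcal B_0$ of $G=\{X_1,X_2\}^\perp$ has three properties:

(a) $\mathcal B_0\cap\mathcal N(X_1)=\{0\}$;

(b) the leading $r\times r$ blocks of its members are all the traceless matrices;

(c) $\mathcal B_0\cap(\mathcal N(X_2)+\mathbb RZ_1)=\{0\}$.

Property (a) holds because $k+t_{s-r}\le t_s-2\le\dim G$. For (b), the block map sends $G$ onto the traceless matrices, and $k\ge t_r-1$. For (c), the matrix $e_{r-1}e_{r-1}^{\rm T}$ lies in $\mathcal N(X_2)$ but not in $G$. So $\mathcal N(X_2)+\mathbb RZ_1$ meets $G$ in dimension at most $t_{s-r}$, and the count for (a) applies. A semidefinite member of $\mathcal B_0$ would lie in $\mathcal N(X_1)$, so $\mathcal B_0$ is admissible.

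Let $\mathcal B$ be generic and close to $\mathcal B_0$. By (a) and the implicit function theorem, $\mathcal B^\perp$ contains a positive semidefinite matrix $X_1'$ of rank $r$ near $X_1$. Let $p_0\in\partial K$ be the orthogonal projector onto its kernel. The rank conditions expressed by (a) and (b) persist. By (b), $X_1'$ is the only inner normal at $p_0$, up to scale. By (a), $p_0$ is the only positive semidefinite matrix in $p_0+\mathcal B$.

Let regular points $p$ tend to $p_0$. Their normalized normals tend to that of $p_0$. The matrices $Z$ in (5) are bounded, since $X^\circ\bullet Z=X^\circ\bullet p$, and so they tend to $p_0$. Eventually the normal has rank at least $r$ and $Z$ has rank at least $s-r$. By complementarity, the normal has rank exactly $r$. Thus the boundary near $p_0$ lies in $Y_r^*$, and the equation $f$ of $Y_r^*$ is a factor of $K$ of degree $\delta(k+1,s,s-r)$.

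*This factor is not hyperbolic.* If $r=1$, then $1\le k\le s-2$ and $\deg f=2^k\binom s{k+1}>s$, so Theorem 4.1 applies.

Let $r\ge2$. By (c), a basis of $\mathcal B_0$ together with $Z_1$ gives independent functionals on the tangent space of the rank $r$ manifold at $X_2$. Hence, if $\mathcal B$ is close enough to $\mathcal B_0$ and the regular point $p$ is close enough to $p_0$, there is a real indefinite $X_2'\in\mathcal B^\perp$ of rank $r$ with $X_2'\bullet p=0$.

Neither $X_2'$ nor $-X_2'$ belongs to the dual cone. So $X_2'$ takes both signs on $O\cap\operatorname{int}K$, for any small ball $O$ about $p$. The same is true of every real $X\in Y_r$ near $X_2'$. These are smooth points, and the real pairs $(X,q)$ above them are Zariski dense in the conormal variety. One such pair therefore has $\nabla f(q)\ne0$. By biduality, $f(q)=0$ and $\nabla f(q)$ is a multiple of $X$.

Choose $e\in O\cap\operatorname{int}K$ with $X\bullet e=0$. Then $f(q+\lambda e)$ has a root of multiplicity $\mu\ge2$ at $0$. Take $v$ with $X\bullet v\ne0$. As $\varepsilon\to0$, the $\mu$ small roots of $f(q+\varepsilon v+\lambda e)$ are asymptotic to the $\mu$th roots of $c\varepsilon$, for some real $c\ne0$. For at least one sign of $\varepsilon$, some of them are nonreal. Thus $f$ is not hyperbolic with respect to $e$, and $O$ was arbitrarily small. □

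By Theorem 3.4, the worst-case order is $D(s,k)$, or $3$ if $D(s,k)=4$. For $1\le k\le s-2$ it is at least $2^k\binom s{k+1}$. It is shown in [6] that the degrees $\delta$ are at most $2^{s^2}$, and that $\delta(t_{s/2}+1,s,s/2+1)\ge2^{s^2/20}$ for large even $s$. The rank $r=s/2-1$ is eligible for $k=t_{s/2}$ and large $s$. Bordering all members of $\mathcal B$ with a zero row and column gives a ranging problem that contains the old one, which covers odd $s$. So the worst-case order over all $k$ is $2^{\Theta(s^2)}$.

Degeneracy can also come from constraints that fix entries of the matrix variable at zero. For a graph $\mathcal G$ on $s$ vertices, let $\mathcal B_{\mathcal G}$ consist of the matrices that vanish on the diagonal and on the edges.

**Corollary 4.4.** *Ranging for $\mathcal B_{\mathcal G}$ has a procedure of order $0$ if and only if $\mathcal G$ is chordal.*

**Proof.** If $\mathcal G$ is chordal, then $K$ consists of the matrices whose clique submatrices are positive semidefinite [11]. This is a hyperbolicity cone, so $\nu(K)=0$.

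Otherwise take an induced cycle of length $\ell\ge4$. Let $L$ be the three-dimensional space of matrices with $u$ on the diagonal, $x$ on $\ell-1$ edges of the cycle, $z$ on its last edge, and zeros elsewhere. Put $u=1$ and $x=\cos\theta$, with $0<\theta<\pi/(\ell-1)$. The triangle inequality for angles between unit vectors shows that the least feasible $z$ is $\cos((\ell-1)\theta)$, attained by coplanar vectors.

So the homogenization of $z-T_{\ell-1}(x)$, where $T_{\ell-1}$ is the Chebyshev polynomial, is a factor of $K\cap L$. For any $x_0,z_0$, the polynomial $T_{\ell-1}(x)-z_0+c(x-x_0)$ has nonreal roots for large $c>0$. Hence $\nu(K\cap L)>0$. If $\nu(K)$ were $0$, the procedure of Theorem 3.4 for $K$ would be a procedure of order $0$ for $K\cap L$, which is impossible. □

Our last application is the trust region subproblem

$$\min\{x^{\rm T}Ax+2g^{\rm T}x\mid x^{\rm T}x\le\theta\},\qquad x\in\mathbb R^n.\tag{7}$$

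When the constraint is active, its SDP dual has the form (1), up to a shift of $\gamma$, with $k=1$ and $\Omega$ of rank one.

**Corollary 4.5.** *For $n\ge3$, every procedure that returns a minimizer of (7) for all data has order at least $2n$.*

**Proof.** Take $A=\operatorname{diag}(a_i)$ with distinct $a_i>0$, take all $g_i\ne0$, and put $h(y)=\sum g_i^2/(y+a_i)^2$. This rational function has degree $2n$. We choose the data so that, apart from its $n$ double poles, it has $3n-2$ critical points on the Riemann sphere with distinct values. By the Riemann–Hurwitz formula, these points are then simple and there are no others.

For $n=1$ the required point is $y=\infty$. For the inductive step, choose $a>0$ such that $h(-a)$ is finite and not a critical value, and add $\varepsilon/(y+a)^2$ with $\varepsilon>0$ small. The old critical points persist. Three new ones solve $h'(y)(y+a)^3=2\varepsilon$ near $-a$. Their values are $h(-a)+\frac32h'(-a)(y+a)+O(\varepsilon^{2/3})$, which differ from each other and from the old values.

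The monodromy group of $h(y)=\theta$ is transitive and is generated by the transpositions at the finite critical values. It is therefore $\mathfrak S_{2n}$. Choose $\theta>0$ small and transcendental over the field generated by the $a_i$, the $g_i$ and the constants of the procedure. The equation then has exactly two real roots, and the minimizer satisfies $x_i=-g_i/(y+a_i)$ for one of them. So the minimizer yields a root by arithmetic, and Lemma 3.3 applies. □

## 5. Conclusions

We have shown that symmetric eigenvalue problems can carry out exact ranging precisely when the cone of optimal costs is hyperbolic near its regular boundary points. The reduction in [10] is best possible in the sense that one degree of degeneracy, unless its matrix has rank two, already defeats every finite sequence of such problems. In the worst case they do not lower the degree of the equation that has to be solved.

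These results place no restriction on approximating the range, for example by an interior point method. Theorem 4.1 identifies the hyperbolic factors whose normals have rank one. We do not have an explicit list of those whose normals have higher rank.
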